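\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\en}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eff}{\mathrm{Eff}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}

\title{Achievable Rates and Converse Bounds at Every SNR for $K$-user Gaussian Interference Channels with Integer or Algebraic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jafarian and Vishwanath showed that a $K$-user Gaussian interference channel with integer gains supports the sum rate $\frac12\log \mathrm{SNR}$ times the efficiency of a zero-error algebraic code. We replace this coefficient by the best possible one, treat the whole capacity region, and prove a converse. For every integer channel matrix with nonzero diagonal and every SNR, the capacity region lies between two dilates of the degrees-of-freedom region. The inner factor is at least $\frac12\log\mathrm{SNR}$. The outer factor exceeds it by at most $2\log\eta$, where $\eta$ is the largest Euclidean norm of a row. The constant $2$ is optimal, and the new coefficient can exceed the efficiency by a factor of $\frac16\log K$. A gap independent of the SNR also holds for all real algebraic gains. The degrees-of-freedom region is described by an entropy optimization that does not involve the SNR; we do not obtain a closed form for it.
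\end{abstract}

\section{Introduction}

The capacity region of the two-user Gaussian interference channel (G-IFC) is known to within one bit \cite{ETW}. With more users, most general results concern degrees of freedom (DoF). Interference alignment gives $K/2$ DoF on time-varying channels \cite{CJ} and on almost all constant channels \cite{MGMK}, whereas fully connected channels with $K\ge3$ and rational gains have strictly fewer \cite{EO}. Wu, Shamai and Verd\'u \cite{WSV} expressed the DoF of a broad class of channels through information dimension. Stotz and B\"olcskei \cite{SB} recast that expression as a ratio of Shannon entropies. These formulas leave an error term $o(\log\mathrm{SNR})$, so they do not bound the capacity at any given SNR.

Constant-gap results are known for special networks. They include the many-to-one and one-to-many channels \cite{BPT} and, outside an outage set of gains, the symmetric $K$-user channel \cite{OEN} and the two-user X channel \cite{NM}. Ordentlich and Erez \cite{OE} gave finite-SNR rates for integer cross gains, but their rates saturate when the direct gains are rational too. Anand and Kumar \cite{AK} approximated a general G-IFC by a discrete channel. That channel changes with the SNR, which leaves open how the capacity depends on the SNR.

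The closest earlier work is that of Jafarian and Vishwanath \cite{JV}. For an integer matrix $H$ they achieve the sum rate $\frac12\log(\mathrm{SNR})(\Eff(H)-\epsilon)$ at finite SNR, where $\Eff(H)$ is the best efficiency of a zero-error code for the noiseless channel. Their theorem does not say whether the coefficient is optimal, or how far the rate is from capacity.

This paper answers both questions. For integer gains, \emph{every} point of the DoF region, multiplied by $\frac12\log\mathrm{SNR}$, is achievable at every $\mathrm{SNR}\ge1$. Conversely, no code does better by more than a constant, which we determine in the worst case up to one bit at high SNR. We extend both bounds to algebraic gains. They need no symmetry and no outage set. To our knowledge, it was not previously known that the DoF approximation has bounded error for general integer or algebraic matrices.

Several known ideas enter the proofs. The inner bound follows the plan of \cite{JV}, which is to remove the noise and then code for the noiseless channel; see also \cite{HC}. Noise is removed by compute-and-forward \cite{NG}, in the entropy form of \cite{PP,LFPNG}. The outer bound uses the linear binning of K\"orner and Marton \cite{KM}, which was adapted to Gaussian sources in \cite{KP}. Here this binning serves a converse: it turns an arbitrary Gaussian code into an efficient input for the noiseless channel. Conditioning on bin indices is in the spirit of \cite{YAG}, and conjugate embeddings of number fields were used for compute-and-forward over fading channels in \cite{LCL}.

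Section \ref{sec:model} describes the channel, and Section \ref{sec:prelim} collects notation and standard facts. Section \ref{sec:main} states the results. Section \ref{sec:dd} studies the noiseless channel. Section \ref{sec:gauss} returns to the Gaussian channel and proves the main theorems. Section \ref{sec:conc} concludes.

\section{Channel Model}
\label{sec:model}

Receiver $i\in\{1,\dots,K\}$ observes
\begin{equation}\label{eq:model}
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i .
\end{equation}
The noises are standard real Gaussian variables, independent across receivers and time. The real matrix $H=(h_{ij})$ is fixed and known to all terminals, and $h_i$ denotes its $i$th row. Throughout, the direct gains $h_{ii}$ are nonzero.

Transmitter $i$ has an independent message for Receiver $i$. Each codeword $x$ of length $n$ satisfies $\|x\|^2\le nP$, so $P$ is the SNR. The capacity region $\C_H(P)$ is the closure of the set of rate tuples achievable with vanishing average error probability.

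\section{Preliminaries and Notations}
\label{sec:prelim}

Logarithms are to base two, and $x^+=\max\{x,0\}$. We write $\En$ for entropy and $\en$ for differential entropy. A random variable is \emph{finite} if it takes finitely many values. The symbol $S^N$ denotes $N$ independent copies of $S$. We use four standard facts.

\begin{itemize}
\item[(F1)] Let $Q$ and $X_1,\dots,X_K\in\R^n$ be finite. Suppose that the $X_j$ are independent given $Q$ and that $\E\|X_j\|^2<nP$. Then $\frac1n(I(X_i;Y_i|Q))_i\in\C_H(P)$. This is random coding with coded time sharing, treating interference as noise \cite[Chs.~4 and 6]{EK}.
\item[(F2)] Every point of $\C_H(P)$ is a limit of nonnegative tuples dominated by $\frac1n(I(X_i;Y_i))_i$, for independent finite $X_j\in\R^n$ with $\E\|X_j\|^2\le nP$. This is Fano's inequality.
\item[(F3)] Mutual information is lower semicontinuous under weak convergence of the joint law \cite[Ch.~4]{PW}.
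\item[(F4)] A field that is finitely generated as a ring is finite \cite[Ch.~7]{AM}.
\end{itemize}

Let $F\subset\R$ be a number field of degree $s$, with ring of integers $\OO$. For a nonzero row $a\in\OO^K$, put
\[
\gamma(a)=\prod_{\sigma\ne\mathrm{id}}\|\sigma(a)\| .
\]
The product runs over the $s-1$ embeddings $\sigma:F\to\mathbb{C}$ other than the inclusion, applied entrywise.

Listing the real embeddings, with the inclusion first, and one embedding from each complex conjugate pair places $F$ inside $\M=\R^{r_1}\times\mathbb{C}^{r_2}\cong\R^s$. Multiplication is coordinatewise, and $\OO$ is a full-rank lattice in $\M$ \cite[Ch.~I, \S5]{Neu}. The first coordinate of an element of $F$ is its value as a real number, and it determines the element. For integer gains, $F=\mathbb{Q}$, $\OO=\Z$, $\M=\R$ and $\gamma(a)=1$.

\section{Our Approach and Main Results}
\label{sec:main}

Deleting the noise from (\ref{eq:model}) and using finite input alphabets gives a discrete deterministic interference channel (DD-IFC). We compare it with the G-IFC in two steps.

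\noindent{\bf Step 1:} We measure the cost of an input to the DD-IFC by its largest output entropy. A linear hash shared by all users lets the G-IFC carry any such input, at about $\frac12\log P$ bits of output entropy per channel use.

\noindent{\bf Step 2:} We add an artificial Gaussian noise to the codewords of an arbitrary G-IFC code and quantize the result. The same hashing then produces an input to the DD-IFC with at least the original rates, whose cost is again about $\frac12\log P$ bits per channel use.

We first recall the result of \cite{JV}. For an integer matrix, finite codebooks $\mathcal{B}_1,\dots,\mathcal{B}_K\subset\Z$ are \emph{decodable} if the $i$th noiseless output always determines the $i$th input. Their \emph{efficiency} is $\sum_i\log|\mathcal{B}_i|/\log w$, where $w\ge2$ is the least integer such that the outputs of each receiver lie among $w$ consecutive integers. (In \cite{JV} these integers start at zero. Allowing any starting point can only increase the efficiency.) Let $\Eff(H)$ be the supremum over all decodable codebooks for all integer matrices obtained from $H$ by nonzero rational scalings of rows and columns.

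\begin{thm}[{\cite[Theorem 2]{JV}}]\label{thm:JV}
For $H\in\Z^{K\times K}$, $P\ge 1$ and $\epsilon>0$, the sum rate $\frac12\log(P)\,(\Eff(H)-\epsilon)$ is achievable.
\end{thm}

We replace efficiency by the following region. The entropy ratio behind it is that of Stotz and B\"olcskei \cite{SB}.

\begin{defin}\label{def:D}
Let $A=(a_{ij})$ be a real $K\times K$ matrix. A \emph{discrete input} is a tuple of independent finite random vectors $U_1,\dots,U_K$ in a common space $\R^r$. Its outputs are $V_i=\sum_j a_{ij}U_j$. The \emph{efficiency region} $\D(A)$ is the closure of the set of $d\in[0,\infty)^K$ for which some discrete input and some $\ell>0$ satisfy
\[
\En(V_i)\le \ell\qquad\text{and}\qquad \ell\, d_i\le I(U_i;V_i)\qquad\text{for all } i .
\]
We write $d_\Sigma(A)=\max_{d\in\D(A)}\sum_i d_i$.
\end{defin}

Put
\[
\eta=\max_i\|h_i\|,\qquad L(P)=\tfrac12\log\left(P+\eta^{-2}\right).
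\]
Our main result is the following.

\begin{thm}\label{thm:int}
For $H\in\Z^{K\times K}$ with nonzero diagonal and every $P>0$,
\[
L(P)^+\,\D(H)\ \subseteq\ \C_H(P)\ \subseteq\ \bigl(L(P)+2\log\eta\bigr)\,\D(H).
\]
\end{thm}

Dividing by $\frac12\log P$ shows that $\D(H)$ is the DoF region. Thus the sum rate $\frac12\log(P)\,d_\Sigma(H)$ is achievable for all $P\ge1$, and no larger coefficient has this property. Since $\D(H)\subseteq[0,1]^K$, the two bounds differ by at most $2\log\eta$ bits per user. They are within a factor $1+\delta$ of each other once $P\ge\eta^{4/\delta}$. The number of users enters these comparisons only through $\eta$.

Theorem \ref{thm:int} is the case $F=\mathbb{Q}$ of the next theorem.

\begin{thm}\label{thm:alg}
Let $H\in\OO^{K\times K}$ have nonzero diagonal, and let $\gamma=\max_i\gamma(h_i)$. For every $P>0$,
\[
\bigl(L(P)-\log\gamma\bigr)^+\,\D(H)\ \subseteq\ \C_H(P)\ \subseteq\ \bigl(L(P)+2\log\eta+\log\gamma\bigr)\,\D(H).
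\]
\end{thm}

\begin{cor}\label{cor:gap}
Suppose that $H$ has nonzero diagonal and that its entries are real algebraic numbers, or become so after its rows and columns are scaled by nonzero reals. There is a constant $c=c(H)$ such that, for all $P\ge1$,
\[
\bigl(\tfrac12\log P-c\bigr)^+\D(H)\ \subseteq\ \C_H(P)\ \subseteq\ \bigl(\tfrac12\log P+c\bigr)\D(H).
\]
In particular, the sum capacity is $\frac12 d_\Sigma(H)\log P+O(1)$.
\end{cor}

The scalings in the corollary cover unequal powers and noise variances with fixed ratios. For arbitrary real gains we obtain an inner bound only.

\begin{thm}\label{thm:real}
Let $H$ be real, let $A\in\OO^{K\times K}$ have nonzero rows $a_i$, and let $\alpha_1,\dots,\alpha_K\in\R$. For $P>0$ put
\[
\rho=\min_i\left\{\frac12\log\frac{P}{\alpha_i^2+P\|\alpha_ih_i-a_i\|^2}-\log\gamma(a_i)\right\}.
\]
Then $\rho^+\,\D(A)\subseteq\C_H(P)$.
\end{thm}

For integer $A$, the factor $\rho$ is the computation rate of \cite{NG}. When $\lfloor H\rfloor$ has no zero row, the choice $A=\lfloor H\rfloor$, $\alpha_i=1$ gives \cite[Theorem 3]{JV} with $d_\Sigma(A)$ in place of $\Eff(A)$.

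The last two theorems show that the improvement over Theorem \ref{thm:JV} can be large, and that the gap in Theorem \ref{thm:int} is essentially necessary.

\begin{thm}\label{thm:sep}
Every integer matrix satisfies $\Eff(H)\le d_\Sigma(H)$. If $K\ge2$, $h_{ii}=-1$ and $h_{ij}=1$ for $i\ne j$, then
\[
\Eff(H)\le1\qquad\text{and}\qquad d_\Sigma(H)\ge\tfrac16\log K .
\]
\end{thm}

\begin{thm}\label{thm:sharp}
For an integer $B\ge1$, let
\[
H=\begin{bmatrix}B&1&0\\1&B&0\\0&0&1\end{bmatrix}.
\]
For all sufficiently large $P$, any $a,b\ge0$ with $a\D(H)\subseteq\C_H(P)\subseteq b\D(H)$ satisfy
\[
a\le\tfrac12\log(1+P)\qquad\text{and}\qquad b\ge L(P)+2\log\eta-1 .
\]
Hence $b-a\ge2\log\eta-1-o(1)$ as $P\to\infty$.
\end{thm}

\section{The Efficiency Region of DD-IFCs}
\label{sec:dd}

We begin with elementary properties of the region.

\begin{lem}\label{lem:D}
The set $\D(A)$ is a compact convex subset of $[0,1]^K$. It is \emph{down-closed}: if it contains $d$ and $0\le d'\le d$, then it contains $d'$. It is unchanged when rows and columns of $A$ are scaled by nonzero reals. Moreover, let $Q,U_1,\dots,U_K$ be finite, with the $U_j$ independent given $Q$. If $\En(V_i|Q)\le\ell$ for all $i$, then
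\begin{equation}\label{eq:ts}
\bigl(I(U_i;V_i|Q)\bigr)_i\in\ell\,\D(A).
\end{equation}
\end{lem}

\begin{proof}
The inclusion in $[0,1]^K$ follows from $I(U_i;V_i)\le\En(V_i)$, and down-closedness is immediate. A row scaling changes no entropy, and a column scaling can be absorbed into the input.

Entropies and mutual informations add when independent inputs are concatenated. If $(d,\ell)$ and $(d',\ell')$ satisfy Definition \ref{def:D}, then $m$ copies of the first input and $m'$ copies of the second give the point $(m\ell d+m'\ell'd')/(m\ell+m'\ell')$. Taking the closure proves convexity.

For (\ref{eq:ts}) we may assume $\ell>0$. For each value $q$ of $Q$, take $\lfloor t\Pr(Q=q)\rfloor$ independent copies of the input conditioned on $Q=q$, and concatenate all of them. The output entropies are at most $t\ell$, and the mutual informations are $tI(U_i;V_i|Q)-O(1)$. Divide by $t\ell$ and let $t\to\infty$.
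\end{proof}

The next proof uses the fact that a zero-error code is insensitive to the signs of the gains, while entropy is sensitive to them. That sums and differences can have very different entropies was shown in \cite{LP}. Zero and vanishing error are compared for general deterministic interference channels in \cite{LVLE}.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Take $U_j$ uniform on decodable codebooks $\mathcal{B}_j$. Then $I(U_i;V_i)=\log|\mathcal{B}_i|$ and $\En(V_i)\le\log w$. With the scaling invariance in Lemma \ref{lem:D}, this gives $\Eff(H)\le d_\Sigma(H)$.

Now let $H$ be the stated matrix, and consider decodable codebooks for any scaling of it. Suppose that two input tuples $x,x'$ give the same output at Receiver 1, and that $x_i\ne x_i'$. Exchange $x_j$ and $x_j'$ for every $j$ with $h_{ij}=-h_{1j}$. The two new tuples give the same output at Receiver $i$ and still differ in coordinate $i$, which contradicts decodability. So the output of Receiver 1 determines all inputs. Hence $w\ge\prod_j|\mathcal{B}_j|$ and $\Eff(H)\le1$.

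For the lower bound, let the $U_j$ be independent Bernoulli variables with mean $1/K$. The event $V_i=-1$ has probability $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$, and it forces $U_i=1$. Keeping one term of a sum of nonnegative divergences gives
\[
I(U_i;V_i)=\sum_v\Pr(V_i=v)\,D\bigl(P_{U_i|V_i=v}\,\|\,P_{U_i}\bigr)\ \ge\ \frac{\log K}{eK}.
\]
The variable $V_i$ is integer-valued with variance at most one. Adding an independent uniform variable on $[0,1)$ and using the Gaussian entropy bound gives $\En(V_i)\le\frac12\log(2\pi e\cdot\frac{13}{12})<2.11$. Since $2.11e<6$, the claim follows.
\end{proof}

\subsection{Linear Hashing}

The next lemma is the Shannon-entropy form of the leftover hash lemma \cite{ILL}. We include its short proof.

\begin{lem}\label{lem:hash}
Let $S\in\F_q^r$ and a real random vector $T$ be jointly distributed, and let $\kappa\ge0$. Put $k=\lfloor N\kappa/\log q\rfloor$. Let $G$ be a uniform $k\times rN$ matrix over $\F_q$, independent of $(S^N,T^N)$. As $N\to\infty$,
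\[
\En(GS^N|T^N,G)\ge N\min\{\kappa,\En(S|T)\}-o(N).
\]
\end{lem}

\begin{proof}
Let $p$ be the conditional mass function of $S^N$ given $T^N$. The left side equals
\[
-\E\log\sum_{u}p(u|T^N)\,\mathbf{1}\{Gu=GS^N\}.
\]
For $u\ne u'$ we have $\Pr(Gu=Gu')=q^{-k}$. Jensen's inequality in $G$ therefore bounds this expression from below by
\[
-\E\log\bigl(p(S^N|T^N)+q^{-k}\bigr)\ \ge\ \E\min\{-\log p(S^N|T^N),\,k\log q\}-1 .
\]
By the law of large numbers, $-\frac1N\log p(S^N|T^N)\to\En(S|T)$ in mean.
\end{proof}

Both of our bounds rest on the following lemma. Revealing the hashes of all inputs keeps the users independent and discloses almost nothing about their messages. Yet it removes $\kappa$ bits of uncertainty at every receiver at once.

\begin{lem}\label{lem:cond}
Let $A$ be a real $K\times K$ matrix. Let $(S_j,M_j)$, $1\le j\le K$, be independent finite pairs with $S_j\in\R^r$, and put $W_i=\sum_ja_{ij}S_j$. Let $T_1,\dots,T_K$ be real random vectors jointly distributed with these pairs. Suppose that
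\[
0\le\kappa\le\min_j\En(S_j|M_j).
\]
For each $N$ there is a finite variable $Q$, which is a function of $S_1^N,\dots,S_K^N$ and of independent randomness, such that:
\begin{enumerate}
\item[(a)] the pairs $(S_j^N,M_j^N)$ are independent given $Q$;
\item[(b)] $I(M_j^N;Q)=o(N)$ for every $j$;
\item[(c)] $\En(W_i^N|T_i^N,Q)\le N\bigl(\En(W_i|T_i)-\kappa\bigr)^++o(N)$ for every $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Sigma\subset\R$ be the finite set of all coordinates of values of the $S_j$ and the $W_i$. Consider the subring of $\R$ generated by the $a_{ij}$, by $\Sigma$, and by the numbers $(x-y)^{-1}$ for distinct $x,y\in\Sigma$. By (F4), its quotient by a maximal ideal is a finite field $\F_q$. The quotient map $\pi$ is injective on $\Sigma$, because each difference $x-y$ is a unit. Applying $\pi$ coordinatewise to $S_j$ or $W_i$ therefore changes no entropy.

Take $G$ and $k$ as in Lemma \ref{lem:hash}, and set
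\[
J_j=G\,\pi(S_j^N),\qquad Q=(G,J_1,\dots,J_K).
\]
Given $G$, each $J_j$ is a function of the $j$th pair alone. This proves (a). It also gives
\[
I(M_j^N;Q)=I(M_j^N;J_j|G)\le k\log q-\En(J_j|M_j^N,G),
\]
which is $o(N)$ by Lemma \ref{lem:hash}. This proves (b).

Since $\pi$ is a ring homomorphism, $Q$ determines $\sum_j\pi(a_{ij})J_j=G\pi(W_i^N)$. Hence
\begin{align*}
\En(W_i^N|T_i^N,Q)&\le\En\bigl(W_i^N\,\big|\,T_i^N,G,G\pi(W_i^N)\bigr)\\
&=N\En(W_i|T_i)-\En\bigl(G\pi(W_i^N)\,\big|\,T_i^N,G\bigr).
\end{align*}
A second application of Lemma \ref{lem:hash} proves (c).
\end{proof}

As a first consequence, randomness that all transmitters add to their inputs can be deducted from the output entropy.

\begin{lem}\label{lem:compress}
Let $H$ be real with nonzero diagonal. Let $(S_j,X_j)$ be independent finite pairs with $S_j\in\R^n$, and put $W_i=\sum_jh_{ij}S_j$. Then
\[
\ell=\max_i\En(W_i)-\min_j\En(S_j|X_j)
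\]
is nonnegative, and $\bigl(I(X_i;W_i)\bigr)_i\in\ell\,\D(H)$.
\end{lem}

\begin{proof}
Since $h_{ii}\ne0$, independence gives $\En(W_i)\ge\En(S_i)\ge\En(S_i|X_i)$. So $\ell\ge0$.

Apply Lemma \ref{lem:cond} with $A=H$, $M_j=X_j$, constant $T_i$ and $\kappa=\min_j\En(S_j|X_j)$. By (c), $\En(W_i^N|Q)\le N\ell+o(N)$. By (a), $X_i^N\to S_i^N\to W_i^N$ is a Markov chain given $Q$. With (b), this yields
\[
I(S_i^N;W_i^N|Q)\ge I(X_i^N;W_i^N|Q)\ge I(X_i^N;W_i^N)-I(X_i^N;Q)=NI(X_i;W_i)-o(N).
\]
Apply (\ref{eq:ts}) to the inputs $S_j^N$, divide by $N$, and let $N\to\infty$. The result follows because $\D(H)$ is compact and down-closed.
\end{proof}

\section{Back to the Gaussian Interference Channel}
\label{sec:gauss}

The second consequence of Lemma \ref{lem:cond} carries any discrete input over the G-IFC. The factor that appears is the computation rate of \cite{PP,LFPNG}.

\begin{lem}\label{lem:sim}
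Let $H$ and $A$ be real matrices. Let $X_1,\dots,X_K$ be independent finite real variables with $\E X_j^2<P$. Define $Y_i$ by (\ref{eq:model}), and put $W_i=\sum_ja_{ij}X_j$ and
\[
\lambda=\min_j\En(X_j)-\max_i\En(W_i|Y_i).
\]
Then $\lambda^+\,\D(A)\subseteq\C_H(P)$.
\end{lem}

\begin{proof}
Assume $\lambda>0$. Let $U,V,\ell,d$ be as in Definition \ref{def:D}, with $U$ independent of the channel inputs and noises. Choose positive integers $m,n$ with $m\ell\le n\lambda$. Apply Lemma \ref{lem:cond} with
\[
S_j=(X_j^n,U_j^m),\qquad M_j=U_j^m,\qquad T_i=Y_i^n,\qquad\kappa=n\min_j\En(X_j).
\]
The hypothesis holds because $\En(S_j|M_j)=n\En(X_j)$. Here $\sum_ja_{ij}S_j=(W_i^n,V_i^m)$, and
\[
\En(W_i^n,V_i^m|Y_i^n)=n\En(W_i|Y_i)+m\En(V_i)\le\kappa .
\]
Write $\mathbf{X}_i=X_i^{nN}$, $\mathbf{Y}_i=Y_i^{nN}$, $\mathbf{U}_i=U_i^{mN}$ and $\mathbf{V}_i=V_i^{mN}$. By (c), $\En(\mathbf{V}_i|\mathbf{Y}_i,Q)=o(N)$.

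The channel noise is independent of $Q$ and all the inputs jointly. So (a) shows that $\mathbf{U}_i\to\mathbf{X}_i\to\mathbf{Y}_i$ is a Markov chain given $Q$. Using (b) in the last step,
\begin{align*}
I(\mathbf{X}_i;\mathbf{Y}_i|Q)&\ge I(\mathbf{U}_i;\mathbf{Y}_i|Q)\\
&\ge I(\mathbf{U}_i;\mathbf{V}_i|Q)-\En(\mathbf{V}_i|\mathbf{Y}_i,Q)\\
&\ge I(\mathbf{U}_i;\mathbf{V}_i)-I(\mathbf{U}_i;Q)-o(N)\\
&\ge mN\ell d_i-o(N).
\end{align*}
The $\mathbf{X}_j$ are independent given $Q$, and $\E\|\mathbf{X}_j\|^2<nNP$. By (F1) and closedness, $(m\ell/n)\,d\in\C_H(P)$. Let $m\ell/n$ increase to $\lambda$, and take the closure in $d$.
\end{proof}

We evaluate Lemmas \ref{lem:compress} and \ref{lem:sim} on finely quantized Gaussian variables. Let $\Pi$ be a half-open fundamental parallelepiped of the lattice $\OO\subset\M$, and let $t$ be a positive integer. For $x\in\M$, let $[x]_t$ be the point of $t^{-1}\OO$ with $x-[x]_t\in t^{-1}\Pi$. Extend this map entrywise to $\M^n$, and put $c_t=-\log\mathrm{Vol}(t^{-1}\Pi)$. Elements of $t^{-1}\OO$ are read as real numbers through their first coordinate, which does not change entropies.

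If $\xi\in\M^n$ is bounded and has a bounded density, then
\begin{equation}\label{eq:q1}
\En([\xi]_t)\ge\en(\xi)+nc_t ,
\end{equation}
because the uniform law maximizes entropy on each cell. If $W\in(t^{-1}\OO)^n$ is finite, and $E_t$ is uniform on $(t^{-1}\Pi)^n$ and independent of $(W,T)$, then
\begin{equation}\label{eq:q2}
\En(W|T)=\en(W+E_t|T)+nc_t ,
\end{equation}
because the cells are disjoint.

For $\tau>0$, let $\Gamma\in\M\cong\R^s$ be centered Gaussian with independent real coordinates. The first has variance $\tau$ and the others have variance one. Let $\Gamma^{(t)}$ have the law of $\Gamma$ conditioned on $\|\Gamma\|\le t$. We couple the two by keeping $\Gamma$ when $\|\Gamma\|\le t$ and drawing an independent sample otherwise. As $t\to\infty$, we have $\Gamma^{(t)}\to\Gamma$ in mean square. Dominated convergence gives
\begin{equation}\label{eq:q3}
\en(\Gamma^{(t)})+c_t=e_t+\tfrac12\log\tau+o(1),\qquad\text{where } e_t=c_t+\tfrac s2\log(2\pi e).
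\end{equation}

Finally, let $\Gamma_1,\dots,\Gamma_K$ be independent copies of $\Gamma$, and let $a\in\OO^K$ be a nonzero row with entries $a^{(j)}$. At an embedding $\sigma\ne\mathrm{id}$, each real coordinate of $\sum_ja^{(j)}\Gamma_j$ has variance $\|\sigma(a)\|^2$. There is one such coordinate for a real embedding, and there are two for a conjugate pair. Therefore
\begin{equation}\label{eq:q4}
\text{the standard deviations of the last $s-1$ real coordinates of }\textstyle\sum_ja^{(j)}\Gamma_j\text{ have product }\gamma(a).
\end{equation}

\subsection{Real Channel Gains}

We prove the general inner bound first, since it contains the inner bounds for integer and algebraic gains.

\begin{proof}[Proof of Theorem \ref{thm:real}]
Fix $0<\tau<P$ and take $X_j=[\Gamma_j^{(t)}]_t$, independently for each $j$. These variables are finite. Read as real numbers, they have second moments tending to $\tau$, so they meet the power condition of Lemma \ref{lem:sim} for large $t$. By (\ref{eq:q1}) and (\ref{eq:q3}),
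\[
\En(X_j)\ge e_t+\tfrac12\log\tau-o(1).
\]

Since $a_{ij}\in\OO$, the sum $W_i=\sum_ja_{ij}X_j$ lies in $t^{-1}\OO$. Let $\xi_i\in\M$ be obtained from $W_i+E_t$ by subtracting $\alpha_iY_i$ from its first coordinate. By (\ref{eq:q2}),
\[
\En(W_i|Y_i)=\en(\xi_i|Y_i)+c_t\le\en(\xi_i)+c_t .
\]
By mean-square convergence, the variance of the first coordinate of $\xi_i$ tends to
\[
v_i=\alpha_i^2+\tau\|\alpha_ih_i-a_i\|^2>0 .
\]
The other coordinates converge in mean square to those of $\sum_ja_{ij}\Gamma_j$. The Gaussian entropy bound on each real coordinate, together with (\ref{eq:q4}), gives
\[
\En(W_i|Y_i)\le e_t+\tfrac12\log v_i+\log\gamma(a_i)+o(1).
\]
The term $e_t$ cancels, so the factor in Lemma \ref{lem:sim} satisfies
\[
\lambda\ge\min_i\left\{\tfrac12\log(\tau/v_i)-\log\gamma(a_i)\right\}-o(1).
\]
Let $t\to\infty$ and then $\tau\uparrow P$. The theorem follows because $\C_H(P)$ is closed and down-closed.
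\end{proof}

\subsection{Integer and Algebraic Channel Gains}

\begin{proof}[Proof of Theorems \ref{thm:int} and \ref{thm:alg}]
It suffices to prove Theorem \ref{thm:alg}.

{\bf Inner bound:} In Theorem \ref{thm:real}, take $A=H$ and $\alpha_i=P\|h_i\|^2/(1+P\|h_i\|^2)$. Then
\[
\frac{P}{\alpha_i^2+P(1-\alpha_i)^2\|h_i\|^2}=P+\|h_i\|^{-2}\ge P+\eta^{-2},
\]
so $\rho\ge L(P)-\log\gamma$.

{\bf Outer bound:} Put $L_+=L(P)+2\log\eta+\log\gamma$. Fix $n$ and independent finite inputs $X_j\in\R^n$ with $\E\|X_j\|^2\le nP$. By (F2) and Lemma \ref{lem:D}, it is enough to show that
\begin{equation}\label{eq:goal}
\bigl(I(X_i;Y_i)\bigr)_i\in nL_+\,\D(H).
\end{equation}
In what follows $n$ and the $X_j$ stay fixed while $t\to\infty$.

\begin{enumerate}
\item {\bf Moving the noise to the transmitters.} Take $\tau=\eta^{-2}$. Let $\bar X_j\in\M^n$ have first coordinates $X_j$ and all other coordinates zero. Let $\mathbf{\Gamma}_j^{(t)}\in\M^n$ consist of $n$ copies of $\Gamma^{(t)}$, with all copies independent of each other and of the inputs. Define
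\[
S_j=\bigl[\bar X_j+\mathbf{\Gamma}_j^{(t)}\bigr]_t,\qquad W_i=\sum_jh_{ij}S_j\in(t^{-1}\OO)^n .
\]
The pairs $(S_j,X_j)$ are finite and independent.

\item {\bf The rates are preserved.} Read as a real vector, $W_i$ converges in mean square to $\sum_jh_{ij}X_j+Z_i'$. Here $Z_i'$ is white Gaussian noise, independent of the inputs, with variance $\|h_i\|^2/\eta^2\le1$. Adding further independent noise to this limit gives the joint law of $(X_i,Y_i)$. By (F3) and data processing,
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}I(X_i;W_i)\ge I(X_i;Y_i).
\end{equation}

\item {\bf The entropy cost.} Apply (\ref{eq:q1}) for each value of $X_j$, and use (\ref{eq:q3}). This gives
\[
\En(S_j|X_j)\ge n\bigl(e_t+\tfrac12\log\tau\bigr)-o(1).
\]
Next consider $W_i+E_t$. By independence of the users, the limiting variances of its $n$ first coordinates have average at most $\|h_i\|^2(P+\tau)$. Its other coordinates are governed in the limit by (\ref{eq:q4}). Equation (\ref{eq:q2}), the Gaussian entropy bound on each real coordinate, and concavity of the logarithm give
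\[
\En(W_i)\le n\Bigl(e_t+\tfrac12\log\bigl(\eta^2(P+\tau)\bigr)+\log\gamma\Bigr)+o(1).
\]
Again $e_t$ cancels. The quantity $\ell$ of Lemma \ref{lem:compress} therefore satisfies
\[
\ell\le n\Bigl(\tfrac12\log\bigl(\eta^4(P+\eta^{-2})\bigr)+\log\gamma\Bigr)+o(1)=nL_++o(1).
\]
\end{enumerate}

Lemma \ref{lem:compress} gives $(I(X_i;W_i))_i\in\ell\,\D(H)$ for every $t$. Since $\D(H)$ is compact and down-closed, (\ref{eq:rate}) and the bound on $\ell$ imply (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Write $h_{ij}=u_ia_{ij}v_j$ with nonzero reals $u_i,v_j$ and real algebraic $a_{ij}$. After a common denominator is absorbed into the $u_i$, the $a_{ij}$ are algebraic integers of one real number field. By Lemma \ref{lem:D}, $\D(H)=\D(A)$.

The channel $H$ at power $P$ is equivalent to the channel $A$ with powers $v_j^2P$ and noise variances $u_i^{-2}$. Raising a power or lowering a noise variance cannot shrink the capacity region. Hence
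\[
\C_A(c_1P)\subseteq\C_H(P)\subseteq\C_A(c_2P),\qquad c_1=\min_{i,j}u_i^2v_j^2,\quad c_2=\max_{i,j}u_i^2v_j^2 .
\]
Now apply Theorem \ref{thm:alg} to $A$.
\end{proof}

\subsection{Tightness of the Gap}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Letting only User 3 transmit shows that $(0,0,1)\in\D(H)$. That user has capacity $\frac12\log(1+P)$, which bounds $a$.

For any discrete input, $\En(V_2)\le\En(U_1)+\En(U_2)$. Hence
\[
I(U_1;V_1)+I(U_2;V_2)=\En(V_1)-\En(U_2)+\En(V_2)-\En(U_1)\le\En(V_1).
\]
So $d_1+d_2\le1$ on $\D(H)$, and $b$ is at least the sum capacity of Users 1 and 2.

For these two users we apply the power split of \cite{ETW}. Each sends a private Gaussian codeword of power one and a common Gaussian codeword of power $P-1$. Here $\eta^2=B^2+1$. Each receiver first decodes both common codewords, against noise and private signals of total variance $\eta^2+1$. Equal common rates $R_c$ are achievable when
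\[
R_c\le\frac12\log\left(1+\frac{P-1}{\eta^2+1}\right)\qquad\text{and}\qquad 2R_c\le\frac12\log\frac{1+\eta^2P}{\eta^2+1}.
\]
For large $P$ the second condition implies the first. Each private codeword is then decoded at rate $\frac12\log(1+B^2/2)=\frac12\log\frac{\eta^2+1}{2}$. The resulting sum rate is
\[
\tfrac12\log\bigl((1+\eta^2P)(\eta^2+1)\bigr)-1\ \ge\ L(P)+2\log\eta-1 .\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conc}

For integer gains, the single convex set $\D(H)$ describes the capacity region of the $K$-user G-IFC at every SNR to within $2\log\eta$ bits per user. It also gives the optimal coefficient in the theorem of Jafarian and Vishwanath. A bounded gap persists for all real algebraic gains.

Evaluating $\D(H)$ is a separate problem, which \cite{SB} ties to hard questions in additive combinatorics. We have not shown that the difference between the sum capacity and $\frac12d_\Sigma(H)\log P$ converges as $P\to\infty$. For real matrices outside Corollary \ref{cor:gap}, we have proved only an inner bound.

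\begin{thebibliography}{99}
\bibitem{ETW} R. Etkin, D. Tse and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{CJ} V. Cadambe and S. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{MGMK} A. Motahari, S. Oveis-Gharan, M. Maddah-Ali and A. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{EO} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{WSV} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, pp. 256--279, 2015.
\bibitem{SB} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
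\bibitem{BPT} G. Bresler, A. Parekh and D. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{OEN} O. Ordentlich, U. Erez and B. Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' arXiv:1206.0197.
\bibitem{NM} U. Niesen and M. Maddah-Ali, ``Interference alignment: From degrees-of-freedom to constant-gap capacity approximations,'' arXiv:1112.4879.
\bibitem{OE} O. Ordentlich and U. Erez, ``Interference alignment at finite SNR for time-invariant channels,'' arXiv:1104.5456.
\bibitem{AK} M. Anand and P. R. Kumar, ``A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model,'' arXiv:1005.0167.
\bibitem{JV} A. Jafarian and S. Vishwanath, ``Achievable rates for $K$-user Gaussian interference channels,'' arXiv:1109.5336.
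\bibitem{HC} S.-N. Hong and G. Caire, ``On interference networks over finite fields,'' arXiv:1308.0870.
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' arXiv:0908.2119.
\bibitem{PP} A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{LFPNG} S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' arXiv:0707.3461.
\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
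\bibitem{LCL} S. Lyu, A. Campello and C. Ling, ``Ring compute-and-forward over block-fading channels,'' arXiv:1805.02073.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{AM} M. F. Atiyah and I. G. Macdonald, \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.
\bibitem{Neu} J. Neukirch, \emph{Algebraic Number Theory}. Springer, 1999.
\bibitem{LP} A. Lapidoth and G. Pete, ``On the entropy of the sum and of the difference of independent random variables,'' in \emph{Proc. IEEE 25th Convention of Electrical and Electronics Engineers in Israel}, 2008.
\bibitem{LVLE} I. Levi, D. Vilenchik, M. Langberg and M. Effros, ``Zero vs. epsilon error in interference channels,'' arXiv:1307.6779.
\bibitem{ILL} R. Impagliazzo, L. Levin and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
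\end{thebibliography}

\end{document}
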